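# Two-sided error bounds for spectral filtering based reconstruction of arbitrary data under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral filtering estimates a private data matrix by truncating the singular value decomposition of a randomized copy. We bound its squared error from above and below for every $m\times n$ data matrix with $m\ge n$ and every truncation rank. The noise rows are assumed to be independent centered Gaussian vectors with a common covariance. No eigengap, rank condition or limiting spectrum is required. The bounds are computed from the roots of an explicit polynomial of degree $n$. For i.i.d. Gaussian noise they determine the error, with high probability, up to a factor $1+O((\log m/m)^{1/4})$, uniformly over all data. For a general covariance they place the error between its predicted values at two nearby noise levels, up to an additive remainder. An example shows that a single predicted value cannot suffice in that case. We also derive an upper bound that uses only the released data and the noise covariance.

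**Keywords** Privacy preserving · Spectral filtering · Truncated SVD · Error bound analysis · Hyperbolic polynomials

## 1 Introduction

A common way to protect numerical records is to add random noise before releasing them [1]. The owner of a table $U$ with $m$ records and $n$ attributes publishes $\tilde U=U+V$. An attacker can remove part of the noise by projecting $\tilde U$ onto its $k$ leading principal directions [19, 20]. If $\hat U_k$ is the resulting estimate, the protection that remains is measured by
$$L_k=\|\hat U_k-U\|_F^2 .$$

Guo, Wu and Li [16] asked how this error depends on the noise, and gave an upper and a lower bound. Their upper bound needs an eigengap. For i.i.d. noise, their formula is meaningful only when the gap of $\tilde U^{\mathrm T}\tilde U$ exceeds $\sqrt2\|V\|_F^2$. Its derivation also replaces $U$ by its best rank-$k$ approximation $U_k$, so it omits the discarded part of the data. Their lower bound, $L_k\ge\|U-U_k\|_F^2$, does not involve the noise.

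Later work has gone in two directions. Gap-free inequalities hold in finite dimensions, but they do not identify the leading constant for a given data set [12, 23]. Random matrix theory identifies that constant, but only as a limit along special families of data. Such families have fixed rank [4, 11, 14, 26], or rank proportional to the dimension and a limiting spectrum [21, 27].

In this paper we obtain the leading constant without restricting the data. Suppose that $m\ge n$ and that the noise entries are i.i.d. $N(0,\sigma^2)$. Let $y_1>\dots>y_n$ be the roots of $\mathbb E\det(yI-\tilde U^{\mathrm T}\tilde U)$, a polynomial with explicit coefficients, and put
$$\mathcal E_k=\sum_{i>k}y_i-mn\sigma^2+2\sigma^2\Big(km+\sum_{i\le k<j}\frac{y_i+y_j}{y_i-y_j}\Big).\tag{1}$$
We prove that for $m\ge4$ and every $U$, with probability at least $1-1/m$,
$$\max_{1\le k\le n}\Big|\frac{L_k}{\mathcal E_k}-1\Big|\le C\Big(\frac{\log m}{m}\Big)^{1/4},$$
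where $C$ is an absolute constant. The data may have any rank, and its singular values may be repeated, critical or arbitrarily large. To our knowledge, no earlier result gives a vanishing relative error uniformly over the data, the truncation rank and the aspect ratio.

This statement follows from upper and lower bounds that hold for Gaussian noise rows with any common covariance. They therefore cover all three noise types examined in [16]. The main step is to compare the leading eigenvalues of $\tilde U^{\mathrm T}\tilde U$ with the leading roots of its expected characteristic polynomial. Convexity then gives the reconstruction error without any estimate of eigenvectors.

Section 2 collects notation and known facts. Section 3 introduces the polynomial and the predicted error, and Sect. 4 derives the bounds. Two examples are worked out in Sect. 5. Related work is reviewed in Sect. 6, and Sect. 7 concludes. The longer proofs are in the Appendix.

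## 2 Preliminaries

A tilde marks a perturbed quantity and a hat marks an estimate. We write $\langle X,Y\rangle=\operatorname{tr}X^{\mathrm T}Y$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Table 1 lists the main symbols.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\lambda_i$, $\tilde\lambda_i$ | Eigenvalues of $U^{\mathrm T}U$ and $\tilde U^{\mathrm T}\tilde U$, in decreasing order |
| $X_k$ | A rank-$k$ truncated SVD of $X$, with ties broken arbitrarily |
| $G_k(X)$ | Sum of the $k$ largest eigenvalues of $X^{\mathrm T}X$ |
| $\sigma^2$, $\kappa$ | Largest eigenvalue and condition number of the noise covariance |
| $T_k$ | The tail $\sum_{i>k}\lambda_i$ |
| $R_k$ | The error scale $T_k+km\sigma^2$ |

**Definition 1** Throughout, $m\ge n$, $1\le k\le n$, and $U\in\mathbb R^{m\times n}$ is an arbitrary fixed matrix. The rows of $V$ are independent $N(0,\Sigma)$ vectors with $\Sigma\neq0$. The noise is *i.i.d.* if $\Sigma=\sigma^2I$.

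Rotating the attribute space changes none of the quantities we study. In proofs we therefore take $\Sigma=\operatorname{diag}(\omega_1^2,\dots,\omega_n^2)$ and $V=Z\operatorname{diag}(\omega)$, where $Z$ has independent standard Gaussian entries.

We use the following known facts.

1. (Eckart–Young) $X_k$ is a nearest matrix of rank at most $k$ to $X$ in the Frobenius norm.
2. ([9]) $\mathbb E\|Z\|_2^2\le5m$, and the $L^q$ norm of $\|Z\|_2$ is at most $C\sqrt{m+q}$ for $q\ge2$.
3. (Maurey–Pisier [25]) If $f$ is locally Lipschitz and $q\ge2$, the $L^q$ norm of $f(Z)-\mathbb Ef(Z)$ is at most $C\sqrt q$ times the $L^q$ norm of $\|\nabla f(Z)\|_F$.
4. ([5, 22]) A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. For real symmetric $K$, the polynomial $\det(\operatorname{diag}(z)-K)$ is stable. For $u\ge0$ and $a\ne b$, the operator $1-u\,\partial_{z_a}\partial_{z_b}$ preserves stability.
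5. ([3, 13, 17]) Let $Q$ be a homogeneous polynomial of degree $N$ with $Q(v_0)\ne0$. It is *hyperbolic* in direction $v_0$ if, for every real $v$, the polynomial $x\mapsto Q(xv_0-v)$ has only real roots $\xi_1(v)\ge\dots\ge\xi_N(v)$. In that case
$$\xi_N(w)\le\xi_i(v+w)-\xi_i(v)\le\xi_1(w),$$
and every convex symmetric function of $\xi_1(v),\dots,\xi_N(v)$ is convex in $v$.

## 3 Spectral analysis of the reconstruction

### 3.1 Spectral filtering as a maximization

Spectral filtering with $k$ components returns the truncated SVD $\hat U_k=\tilde U_k$ [16]. For $W\in\mathbb R^{m\times n}$ define the convex function
$$M_k(W)=\max_{\operatorname{rank}X\le k}\big\{2\langle X-U,W\rangle-\|X-U\|_F^2\big\}.\tag{2}$$
The objective equals $\|W\|_F^2-\|U+W-X\|_F^2$. By Fact 1 it is maximized at $(U+W)_k$, so
$$M_k(W)=G_k(U+W)-\|U\|_F^2-2\langle U,W\rangle.\tag{3}$$
Wherever $M_k$ is differentiable, its gradient is $2((U+W)_k-U)$.

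We need two crude estimates of a standard kind:
$$M_k(W)\le2\langle U_k-U,W\rangle+T_k+4k\|W\|_2^2,\tag{4}$$
$$\|(U+W)_k-U\|_F\le\sqrt{T_k}+2\sqrt{2k}\,\|W\|_2.\tag{5}$$
To see them, put $r=\|X-U\|_F$ and $\beta=\sqrt{2k}\|W\|_2$. Since $X-U_k$ has rank at most $2k$, the objective in Eq. 2 is at most
$$2\langle U_k-U,W\rangle+2\beta(r+\sqrt{T_k})-r^2 .$$
This gives Eq. 4. Comparing the maximizer with $X=U_k$ gives $r^2-T_k\le2\beta(r+\sqrt{T_k})$, which implies Eq. 5.

### 3.2 The expected characteristic polynomial

For a fixed $X\in\mathbb R^{m\times n}$ let
$$p(y;X,\Sigma)=\mathbb E\det\big(yI-(X+V)^{\mathrm T}(X+V)\big).$$
Write $(u)_l=u(u-1)\cdots(u-l+1)$.

**Proposition 1** *The roots of $p$ are real and nonnegative. Denote them by $y_1\ge\dots\ge y_n$, and put $x_i=\sqrt{y_i}$ and $S_k(X,\Sigma)=\sum_{i\le k}y_i$.*

*(a) If $\det(yI-aX^{\mathrm T}X-b\Sigma)=\sum_{i+l\le n}\gamma_{il}\,a^ib^ly^{n-i-l}$, then*
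$$p(y;X,s^2\Sigma)=\sum_{i+l\le n}\gamma_{il}\,(m-i)_l\,s^{2l}\,y^{n-i-l}.\tag{6}$$

*(b) $S_k(X,\operatorname{diag}(\omega)^2)$ is convex in $(X,\omega)$ and nondecreasing in each $|\omega_b|$.*

*(c) $|x_i(X,s^2\Sigma)-x_i(X',s'^2\Sigma)|\le\|X-X'\|_2+2\sigma\sqrt m\,|s-s'|$.*

*(d) Suppose the roots are distinct and positive. Let $c_{ij}=\langle(\nabla x_i)\Sigma,\nabla x_j\rangle$, with gradients taken in $X$. Then $\sum_j|c_{ij}|\le2\sigma^2$ for every $i$.*

*Proof* The proof is given in the Appendix. □

By Eq. 6, the polynomial can be computed from $m$, $X^{\mathrm T}X$ and $\Sigma$ without simulation.

### 3.3 Quantification of the error

For fixed $V$, the line $s\mapsto2s\langle\hat U_k-U,V\rangle-L_k$ supports the convex function $s\mapsto M_k(sV)$ at $s=1$. The error is therefore minus the intercept of a tangent. We define its prediction in the same way, with roots in place of eigenvalues.

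**Definition 2** For $s\ge0$ let $\mathcal M_k(s)=S_k(U,s^2\Sigma)-\|U\|_F^2$. The *predicted error* under the noise $sV$ is
$$\mathcal E_k(s)=s\,\mathcal M_k'(s)-\mathcal M_k(s),$$
where the prime denotes the right derivative.

By Proposition 1(b), $\mathcal M_k$ is convex. Each tangent $u\mapsto u\mathcal M_k'(s)-\mathcal E_k(s)$ thus lies below its graph. Applying this at $s=a$ and at $s=b$ gives
$$\mathcal E_k(a)\le\frac{a\,\mathcal M_k(b)-b\,\mathcal M_k(a)}{b-a}\le\mathcal E_k(b),\qquad0\le a<b.\tag{7}$$
In particular $\mathcal E_k$ is nondecreasing. It starts at $\mathcal E_k(0)=T_k$, which is the lower bound of [16].

## 4 Bound analysis

Throughout this section we fix $0<\delta<1$ and $0<h\le1/2$, and put
$$\ell=\log(en/\delta),\qquad\epsilon=\sqrt{\ell/m}.$$
We assume that $\ell\le m$.

### 4.1 Upper bound analysis

The central estimate compares eigenvalue sums with root sums.

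**Proposition 2** *For every fixed $X\in\mathbb R^{m\times n}$,*
$$\big|\mathbb E\,G_k(X+V)-S_k(X,\Sigma)\big|\le C\sqrt{\frac{\log(en)}m}\,\big(R_k+k\|X-U\|_2^2\big).$$

*Proof* The proof is given in the Appendix. □

The right side does not involve the $k$ leading eigenvalues of the data. This is what makes the bounds below uniform.

**Proposition 3** *For $0<s\le2$, the $L^{3\ell}$ norm of $M_k(sV)-\mathcal M_k(s)$ is at most $C\epsilon R_k$.*

*Proof* Equation 3 and Proposition 2, with $X=U$ and covariance $s^2\Sigma$, give
$$|\mathbb EM_k(sV)-\mathcal M_k(s)|\le C\epsilon R_k .$$
By Eq. 5, the gradient of $M_k(sV)$ with respect to $Z$ has Frobenius norm at most $C\sigma(\sqrt{T_k}+\sigma\sqrt k\|Z\|_2)$. Facts 2 and 3 with $q=3\ell\le3m$ then bound the $L^q$ norm of $M_k(sV)-\mathbb EM_k(sV)$ by $C\sigma\sqrt{\ell R_k}$. This is at most $C\epsilon R_k$, because $m\sigma^2\le R_k$. □

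By Markov's inequality, a random variable exceeds $e$ times its $L^{3\ell}$ norm with probability at most $e^{-3\ell}\le\delta/(6n)$. Hence there is an event $\Omega$ of probability at least $1-\delta/2$ on which
$$|M_k(sV)-\mathcal M_k(s)|\le C\epsilon R_k\quad\text{for all }k\text{ and }s\in\{1-h,1,1+h\}.\tag{8}$$

**Result 1** (Upper bound) For any data and any Gaussian noise as in Definition 1, on $\Omega$ and for all $k$,
$$L_k\le\mathcal E_k(1+h)+C\frac{\epsilon}{h}R_k .$$

*Proof* Taking $X=\hat U_k$ in Eq. 2 gives $M_k(sV)\ge s(M_k(V)+L_k)-L_k$, that is,
$$M_k(sV)-sM_k(V)\ge(s-1)L_k.\tag{9}$$
Put $s=1+h$ and use Eq. 8 to get
$$L_k\le\frac{\mathcal M_k(1+h)-(1+h)\mathcal M_k(1)}h+C\frac\epsilon hR_k.\tag{10}$$
By Eq. 7, the fraction is at most $\mathcal E_k(1+h)$. □

### 4.2 Lower bound analysis

**Result 2** (Lower bound) Under the same assumptions, on $\Omega$ and for all $k$,
$$L_k\ge\mathcal E_k(1-h)-C\frac\epsilon hR_k .$$

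*Proof* Equation 9 with $s=1-h$, together with Eq. 8, gives
$$L_k\ge\frac{(1-h)\mathcal M_k(1)-\mathcal M_k(1-h)}h-C\frac\epsilon hR_k .$$
By Eq. 7, the fraction is at least $\mathcal E_k(1-h)$. □

Both results hold for all $k$ on a single event. They therefore apply when $k\ge1$ is chosen from the released data, as in the two strategies of [16]. We next compare the remainder with the main term.

**Proposition 4** *There is an absolute constant $C_0\ge1$ such that, for $s\ge0$,*
$$-T_k\le\mathcal M_k(s)\le C_0(T_k+s^2km\sigma^2).\tag{11}$$
*Moreover $\mathcal E_k(3)\le CR_k$. If $\Sigma$ is nonsingular, then $\mathcal E_k(1)\ge cR_k/\kappa^2$.*

*Proof* Proposition 1(b) gives $\mathcal M_k(s)\ge\mathcal M_k(0)=-T_k$. Equation 4 and Fact 2 give $\mathbb EM_k(sV)\le T_k+20s^2km\sigma^2$. Since $\log(en)\le m$, Proposition 2 with covariance $s^2\Sigma$ completes the proof of Eq. 11. Equation 7 with $a=3$ and $b=4$ then bounds $\mathcal E_k(3)$.

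Lemma 1 in the Appendix shows that $S_k(U,tI)$ grows in $t$ at rate at least $km$. By Proposition 1(b),
$$\mathcal M_k(1)\ge S_k\big(U,(\sigma^2/\kappa)I\big)-\|U\|_F^2\ge km\sigma^2/\kappa-T_k .$$
Take $a=1/(2C_0\kappa)$ and $b=1$ in Eq. 7. As $\mathcal E_k(1)\ge0$, we obtain
$$\mathcal E_k(1)\ge a\mathcal M_k(1)-\mathcal M_k(a)\ge\frac{km\sigma^2}{4C_0\kappa^2}-(1+C_0)T_k .$$
Combining this with $\mathcal E_k(1)\ge T_k$ proves the last claim. □

**Corollary 1** *If $\Sigma$ is nonsingular, then on $\Omega$ and for all $k$,*
$$\Big(1-\frac{C\kappa^2\epsilon}h\Big)\mathcal E_k(1-h)\le L_k\le\Big(1+\frac{C\kappa^2\epsilon}h\Big)\mathcal E_k(1+h).$$
*For every $\Sigma$ and every $k$,*
$$\int_1^2\big[\mathcal E_k((1+h)s)-\mathcal E_k((1-h)s)\big]\frac{ds}s\le ChR_k .$$

*Proof* Proposition 4 applied to $\Sigma/4$ gives $\mathcal E_k(1\pm h)\ge\mathcal E_k(1/2)\ge cR_k/\kappa^2$. This proves the first claim. The integral equals
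$$\int_{2-2h}^{2+2h}\mathcal E_k(u)\frac{du}u-\int_{1-h}^{1+h}\mathcal E_k(u)\frac{du}u ,$$
which is at most $\mathcal E_k(3)\log\frac{1+h}{1-h}\le ChR_k$. □

Take $h=\sqrt\epsilon/2$. For any covariance and any fixed $k$, the two bounds then differ by $O(\sqrt\epsilon R_k)$ on average over the noise amplitudes $s\in[1,2]$.

### 4.3 Matching bounds for i.i.d. noise

For i.i.d. noise the predicted error cannot change abruptly, so no averaging is needed.

**Result 3** (Matching bounds) Let $\Sigma=\sigma^2I$, $m\ge n$ and $\log(en/\delta)\le m$. For every $U$, the roots of $p(\cdot\,;U,\Sigma)$ are distinct, and $\mathcal E_k(1)$ equals the number $\mathcal E_k$ in Eq. 1. With probability at least $1-\delta$,
$$\max_{1\le k\le n}\Big|\frac{\|\hat U_k-U\|_F^2}{\mathcal E_k}-1\Big|\le C\Big(\frac{\log(en/\delta)}m\Big)^{1/4}.$$

*Proof* Rescale so that $\sigma=1$. Put $t=s^2$ and $S(t)=S_k(U,tI)$, and let a dot denote $d/dt$. By Lemma 1, the roots are distinct for $t>0$, and
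$$\dot S=km+\sum_{i\le k<j}\frac{y_i+y_j}{y_i-y_j},\qquad t\ddot S\le2km.\tag{12}$$
We have $\mathcal E_k(1)=2\dot S(1)-S(1)+\|U\|_F^2$. At $t=1$ the roots sum to $\|U\|_F^2+mn$, so Eq. 1 follows.

Since $\mathcal M_k'=2s\dot S$ and $\mathcal M_k''=2\dot S+4t\ddot S$,
$$\mathcal E_k'(s)=s\mathcal M_k''(s)\le\mathcal M_k'(s)+8skm .$$
For $s\le3/2$, convexity and Eq. 11 give $\mathcal M_k'(s)\le\mathcal M_k(s+1)-\mathcal M_k(s)\le CR_k$. Hence
$$\mathcal E_k(1+h)-\mathcal E_k(1-h)\le ChR_k.\tag{13}$$
Results 1 and 2 now give $|L_k-\mathcal E_k|\le C(h+\epsilon/h)R_k$ on $\Omega$. Choose $h=\sqrt\epsilon/2$, and use $R_k\le C\mathcal E_k$ from Proposition 4. □

This yields a test for the data owner, who wants $\|\hat U_k-U\|_F\ge\tau\|U\|_F$ whichever $k$ the attacker selects.

**Corollary 2** *Under the assumptions of Result 3, the following holds with probability at least $1-\delta$. If $(1-C\sqrt\epsilon)\min_k\mathcal E_k\ge\tau^2\|U\|_F^2$, the requirement is met for all $1\le k\le n$. If $(1+C\sqrt\epsilon)\min_k\mathcal E_k<\tau^2\|U\|_F^2$, it fails for some $k$.*

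*Proof* Take the minimum over $k$ in $(1-C\sqrt\epsilon)\mathcal E_k\le L_k\le(1+C\sqrt\epsilon)\mathcal E_k$. □

### 4.4 A bound from the released data

The upper bound of [16] was meant for an attacker, who does not know $U^{\mathrm T}U$. Our bound also has such a form. Let $z_1\ge\dots\ge z_n$ be the roots of the polynomial $p(\cdot\,;\tilde U,(2h+h^2)\Sigma)$, computed from Eq. 6 with $\tilde U$ held fixed. Put
$$\hat{\mathcal E}_k=\sum_{i>k}\tilde\lambda_i-m\operatorname{tr}\Sigma+\frac1h\sum_{i\le k}(z_i-\tilde\lambda_i).$$

**Result 4** (Observable bound) Let $\Delta_k=C(\epsilon R_k/h+\sigma^2\sqrt{mn\ell})$. For any data and any Gaussian noise as in Definition 1, with probability at least $1-\delta$ and for all $k$,
$$L_k-\Delta_k\le\hat{\mathcal E}_k\le\mathcal E_k(1+h)+\Delta_k .$$
If the noise is i.i.d. and $h=\sqrt\epsilon/2$, then on the same event $|\hat{\mathcal E}_k-L_k|\le C\Delta_k$.

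*Proof* Let $V'$ be independent Gaussian noise with covariance $(2h+h^2)\Sigma$. Then $V+V'$ has the law of $(1+h)V$. Put $\bar M_k=\mathbb E[M_k(V+V')\mid V]$. By Jensen's inequality and Proposition 3, the $L^{3\ell}$ norm of $\bar M_k-\mathcal M_k(1+h)$ is at most $C\epsilon R_k$. Facts 2 and 3 bound the same norms of $\|V\|_2$ and of $\|V\|_F^2-m\operatorname{tr}\Sigma$. Outside an event of probability $(n+2)e^{-3\ell}\le\delta/2$, we therefore have, for all $k$,
$$|\bar M_k-\mathcal M_k(1+h)|\le C\epsilon R_k,\qquad\|V\|_2\le C\sigma\sqrt m,\qquad\big|\|V\|_F^2-m\operatorname{tr}\Sigma\big|\le C\sigma^2\sqrt{mn\ell}.$$
Assume that these inequalities and Eq. 8 hold.

Apply Proposition 2 conditionally on $V$, with $X=\tilde U$ and noise $V'$. Together with Eq. 3 it gives
$$\sum_{i\le k}(z_i-\tilde\lambda_i)=\bar M_k-M_k(V)+O(\epsilon R_k).$$
Also $\sum_{i>k}\tilde\lambda_i=\|V\|_F^2-M_k(V)$. Hence $\hat{\mathcal E}_k$ differs from the fraction in Eq. 10 by $O(\epsilon R_k/h+\sigma^2\sqrt{mn\ell})$. The first claim follows from Eqs. 7 and 10. The second follows from the first, Result 2 and Eq. 13. □

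Since $T_k\le L_k$, Result 4 implies
$$\Big(1-\frac{C\epsilon}h\Big)L_k\le\hat{\mathcal E}_k+C\sigma^2\Big(\frac{\epsilon km}h+\sqrt{mn\ell}\Big).$$
The right side depends on the data only through $\tilde U$.

## 5 Analytical examples

### 5.1 Effect of the eigengap

Let $n=2$, $k=1$ and $\Sigma=\sigma^2I$. By Eq. 6,
$$p(y)=y^2-(\lambda_1+\lambda_2+2m\sigma^2)y+\lambda_1\lambda_2+(m-1)\sigma^2(\lambda_1+\lambda_2)+m(m-1)\sigma^4 .$$
Equation 1 becomes
$$\mathcal E_1=\frac{\lambda_1+\lambda_2}2+m\sigma^2+\frac{4m\sigma^4-(\lambda_1-\lambda_2)^2}{2\sqrt{(\lambda_1-\lambda_2)^2+4\sigma^2(\lambda_1+\lambda_2)+4m\sigma^4}} .$$
For $\lambda_2=0$ and $\lambda_1\to\infty$ this tends to $(m+1)\sigma^2$, which is $\sigma^2$ times the dimension of the manifold of rank-one matrices. The formula remains regular at $\lambda_1=\lambda_2$, where the data has no eigengap, and Result 3 applies there with the same constant.

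### 5.2 Effect of unequal noise variances

Result 3 does not extend to all covariances, even well-conditioned ones. Let $n=2$, $k=1$ and $\Sigma=\operatorname{diag}(1,2)$. Let $U_{11}=\sqrt m$ be the only nonzero entry of $U$. Then $R_1=2m$ and $\mathbb E\,\tilde U^{\mathrm T}\tilde U=2mI$.

By the central limit theorem, $(\tilde U^{\mathrm T}\tilde U-2mI)/\sqrt m$ converges in law to a symmetric matrix whose three free entries are independent nondegenerate Gaussians. Write the leading eigenvector as $\tilde e_1=(\cos\phi,\sin\phi)^{\mathrm T}$ and the other one as $\tilde e_2$. Then $\sin^2\phi$ has a limit law with support $[0,1]$. Moreover
$$L_1=\|V\tilde e_1\|_2^2+\|U\tilde e_2\|_2^2=m(1+2\sin^2\phi)+o(m)$$
in probability. Thus $L_1/m$ has a limit law with support $[1,3]$, and no deterministic number approximates $L_1$ within $o(R_1)$. In particular, the two noise levels in Results 1 and 2 cannot be replaced by a single one.

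## 6 Related work

Additive randomization for data mining was proposed in [1]. Spectral attacks on it were introduced in [19, 20], and the bounds of [16] are our starting point.

Among finite-dimensional results, Luo, Han and Zhang [23] proved $\|\hat U_k-U\|_F\le\sqrt5\,\|V_k\|_F$ for data of rank $k$. Their constant is optimal for worst-case noise. Du, Wang and Singh [12] gave gap-free bounds for positive semidefinite matrices of high rank. These inequalities allow deterministic noise, but do not determine the error of a given data set under random noise.

For fixed rank and proportionally growing dimensions, the limiting error follows from [4, 26]. It was used to optimize the threshold in [14], and convergence rates appear in [10]. Donoho, Gavish and Romanov [11] treat correlated noise, for signals of fixed rank with distinct singular values and uniformly distributed singular vectors. Signals whose rank is proportional to the dimension are studied in [21, 27] through limiting spectral densities. Result 3 needs none of these conditions on the data. On the other hand, several of these papers allow non-Gaussian noise, which we do not treat.

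Several ideas in our proofs come from elsewhere. The use of stability for expected characteristic polynomials follows Marcus, Spielman and Srivastava [24]. For i.i.d. noise, $p$ is a rectangular finite free convolution in the sense of [15]. The closest result to Proposition 2 that we know is due to Hu, Song and Wu [18]. For square matrices with i.i.d. Gaussian noise, they show that the roots are majorized by the expected ordered eigenvalues. That gives the sign of the difference in Proposition 2, whereas we bound its size, for rectangular matrices and any covariance. Our interpolation is similar in spirit to the one between Gaussian and free models in [2].

Reading a least squares error from a maximized Gaussian objective is an idea found in [8]. The second-order equation in Lemma 1 is of Calogero–Moser type [6]. Equation 1 has the form of Stein's unbiased risk estimate for a spectral estimator [7], evaluated at deterministic roots instead of observed eigenvalues. Assessing an estimator by perturbing the data once more, as in Result 4, goes back at least to [28].

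## 7 Conclusion and future work

Under i.i.d. Gaussian noise, the roots of one explicit polynomial determine the error of spectral filtering to leading order as $m\to\infty$, for all data with $m\ge n$ and all $k$. Under Gaussian noise with a general covariance, the same polynomial gives upper and lower bounds at nearby noise levels.

We have not optimized the absolute constants, and we do not know the best exponent in Result 3. The lower bounds concern spectral filtering only, and other attacks may do better. It remains open whether the same formula holds uniformly for uniform, Poisson or other non-Gaussian noise.

## Appendix: Proofs

*Proof of Proposition 1* Put $N=m+n$. For $X\in\mathbb R^{m\times n}$ let
$$D(X)=\begin{pmatrix}0&X\\X^{\mathrm T}&0\end{pmatrix}.$$
For a real symmetric $N\times N$ matrix $K$ and $\omega\in\mathbb R^n$ define
$$Q(K,\omega)=\mathbb E\det\big(K+D(Z\operatorname{diag}\omega)\big).$$
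This polynomial is homogeneous of degree $N$ and even in each $\omega_b$, and $Q(I,0)=1$.

If $u$ is added to the entries $(i,j)$ and $(j,i)$ of a matrix, with $i\ne j$, its determinant is quadratic in $u$. The coefficient of $u^2$ is minus the principal minor obtained by deleting $i$ and $j$. Averaging over the entries of $Z$ one at a time therefore gives
$$Q(\operatorname{diag}(z)-K,-\omega)=\prod_{a\le m,\ b\le n}\big(1-\omega_b^2\,\partial_{z_a}\partial_{z_{m+b}}\big)\det(\operatorname{diag}(z)-K).$$
By Fact 4 this is stable in $z$. Setting all $z_i=x$ shows that $Q$ is hyperbolic in direction $(I,0)$. Let $\xi_i(K,\omega)$ be its roots as in Fact 5. Their sum is $\operatorname{tr}K$.

The Schur complement formula gives
$$Q(xI-D(X),-\omega)=x^{m-n}\,p(x^2;X,\operatorname{diag}(\omega)^2).$$
Hence the roots of $p$ are real and nonnegative, and $x_i=\xi_i(D(X),\omega)$ for $i\le n$.

(a) Let $J$ be a set of columns. The corresponding principal minor of $(X+sV)^{\mathrm T}(X+sV)$ is the squared norm of the exterior product of those columns of $X+sV$. Expand this product according to the subset $J'\subseteq J$ of columns taken from $X$. Different terms are uncorrelated, because some Gaussian column occurs in only one of them.

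Adjoining an independent standard Gaussian vector to $j$ vectors multiplies their expected squared volume by $m-j$. The expected minor is therefore
$$\sum_{J'\subseteq J}\det\big((X^{\mathrm T}X)_{J'J'}\big)\,(m-|J'|)_{|J\setminus J'|}\prod_{j\in J\setminus J'}s^2\omega_j^2 .$$
This is the same minor of $aX^{\mathrm T}X+b\Sigma$, with $a^ib^l$ replaced by $(m-i)_ls^{2l}$. Expanding both characteristic polynomials in principal minors proves Eq. 6.

(b) The sum of the $k$ largest of the numbers $\max(\xi_i,0)^2$ is a convex symmetric function of $\xi$. So $S_k$ is convex by Fact 5. Being also even in $\omega_b$, it is nondecreasing in $|\omega_b|$.

(c) By Eq. 6, $p(y;0,I)=\sum_l(-1)^l\binom nl(m)_l\,y^{n-l}$. This is the monic Laguerre polynomial with parameter $m-n$. By the three-term recurrence, it is the characteristic polynomial of the symmetric tridiagonal matrix with diagonal entries $2j+m-n+1$ for $0\le j<n$ and off-diagonal entries $\sqrt{j(j+m-n)}$ for $1\le j<n$. Its roots are thus simple, and they are at most $4m$ by Gershgorin's theorem.

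Part (b) now gives $|\xi_i(0,\omega)|\le2\sigma\sqrt m$ for all $i$. Also $|\xi_i(D(X-X'),0)|\le\|X-X'\|_2$. The inequality in Fact 5 proves (c).

(d) For $j\le n$ the root $\xi_j$ is simple at $K=D(X)$, so it has a gradient $W_j$ with respect to $K$. Let $Y$ be positive semidefinite. By Fact 5, all $N$ roots are nondecreasing along $K+uY$, and their sum grows at rate $\operatorname{tr}Y$. Hence
$$\langle W_j,Y\rangle\ge0,\qquad\sum_{j\le n}\langle W_j,Y\rangle\le\operatorname{tr}Y .$$
For $H\in\mathbb R^{m\times n}$, the positive and negative parts of $D(H)$ each have trace $\|H\|_*$. Therefore
$$\sum_{j\le n}|\langle\nabla x_j,H\rangle|=\sum_{j\le n}|\langle W_j,D(H)\rangle|\le2\|H\|_* .$$
By (c) and duality, $\|\nabla x_i\|_*\le1$. Taking $H=(\nabla x_i)\Sigma$ proves (d). □

*Proof of Proposition 2* For $k=n$ both quantities equal $\|X\|_F^2+m\operatorname{tr}\Sigma$. Let $k<n$, and rescale so that $\sigma=1$. Put
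$$\ell_0=\log(en)\le m,\qquad\theta=\sqrt{m/\ell_0}\ge1 .$$
Note that $k\le k\ell_0\le\theta k\ell_0=km/\theta$.

*Step 1: smoothing.* Let $f(u)=\theta\log(1+e^{u/\theta})$. For $y\in\mathbb R^n$ define
$$F(y)=\min_{\mu\in\mathbb R}\Big\{k\mu+\sum_if(y_i-\mu)\Big\}.$$
The minimizer $\mu$ is unique. It is determined by $\sum_i\alpha_i=k$, where $\alpha_i=(1+e^{(\mu-y_i)/\theta})^{-1}$. With $v_i=\alpha_i(1-\alpha_i)$, differentiation gives
$$\partial_iF=\alpha_i,\qquad0\preceq\nabla^2F=\frac1\theta\Big(\operatorname{diag}(v)-\frac{vv^{\mathrm T}}{\sum_iv_i}\Big)\preceq\frac1\theta\operatorname{diag}(v).\tag{14}$$

Let $\eta$ be the binary entropy function. Then $F=\sum_i\alpha_iy_i+\theta\sum_i\eta(\alpha_i)$, and concavity gives $\sum_i\eta(\alpha_i)\le n\eta(k/n)\le k\ell_0$. Also $f(u)\ge\max(u,0)$. For $y_1\ge\dots\ge y_n$ it follows that
$$\sum_i\alpha_iy_i\le\sum_{i\le k}y_i\le F(y)\le\sum_i\alpha_iy_i+\theta k\ell_0.\tag{15}$$

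For $Y\in\mathbb R^{m\times n}$ and $0\le t\le1$, let $\Psi(Y,t)$ be the value of $F$ at the roots of $p(\cdot\,;Y,t\Sigma)$. This function is smooth even where roots coincide. Indeed, $f$ is holomorphic in a strip around the real axis. So $\sum_if(y_i-\mu)$ is a contour integral of $f(z-\mu)p'(z)/p(z)$, and is smooth in $(\mu,Y,t)$. Its second derivative in $\mu$ is positive, so the implicit function theorem applies to the minimizer.

By Eq. 15, it suffices to prove
$$|\mathbb E\Psi(X+V,0)-\Psi(X,1)|\le\frac C\theta\big(R_k+k\|X-U\|_2^2\big).\tag{16}$$

*Step 2: the heat operator.* Let
$$\mathcal H=\frac12\sum_{a,b}\omega_b^2\frac{\partial^2}{\partial Y_{ab}^2}-\frac{\partial}{\partial t}.$$
Since $p(y;Y,t\Sigma)$ is a Gaussian average, $\mathcal Hp=0$.

Consider first the points $(Y,t)$ at which the roots are distinct and positive. These points are dense, because the product of the discriminant and the constant term of $p$ is a polynomial in $(Y,t)$ that is not identically zero at $t=0$. At such a point put
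$$\Gamma_{ij}=\langle(\nabla y_i)\Sigma,\nabla y_j\rangle=4x_ix_jc_{ij},\qquad c_{ij}=\langle(\nabla x_i)\Sigma,\nabla x_j\rangle .$$
The matrix $\Gamma$ is positive semidefinite. For $t>0$, Proposition 1(d) with covariance $t\Sigma$ gives $\sum_j|c_{ij}|\le2$ after division by $t$. By continuity this also holds for $t=0$.

Apply $\mathcal H$ to $p=\prod_l(y-y_l)$:
$$0=-\sum_i(\mathcal Hy_i)\prod_{l\ne i}(y-y_l)+\frac12\sum_{i\ne j}\Gamma_{ij}\prod_{l\ne i,j}(y-y_l).$$
Setting $y=y_i$ gives $\mathcal Hy_i=\sum_{j\ne i}\Gamma_{ij}/(y_i-y_j)$. By the chain rule,
$$\mathcal H\Psi=\sum_{i<j}\Gamma_{ij}\frac{\alpha_i-\alpha_j}{y_i-y_j}+\frac12\langle\Gamma,\nabla^2F\rangle.\tag{17}$$

*Step 3: a bound without gaps.* For $i\le j$ put $w_{ij}=\alpha_i+y_j\alpha_i(1-\alpha_j)/\theta$. For $i<j$ we have $x_ix_j\le y_j+(y_i-y_j)$ and
$$\alpha_i-\alpha_j=\alpha_i(1-\alpha_j)\big(1-e^{-(y_i-y_j)/\theta}\big)\le\alpha_i(1-\alpha_j)\frac{y_i-y_j}\theta .$$
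Consequently
$$0\le x_ix_j\frac{\alpha_i-\alpha_j}{y_i-y_j}\le w_{ij}.$$
By Eq. 14, the last term of Eq. 17 lies between $0$ and $2\sum_ic_{ii}w_{ii}$. Thus
$$|\mathcal H\Psi|\le4\sum_{i\le j}|c_{ij}|\,w_{ij}.$$

Let $\rho=\|Y-U\|_2+2\sqrt m$ and $g_j=\max(y_j-2\rho^2,0)$. Then
$$w_{ij}\le\alpha_i\Big(1+\frac{2\rho^2}\theta\Big)+\frac{g_j(1-\alpha_j)}\theta .$$
Using the row and column sums of $|c_{ij}|$, together with $\sum_i\alpha_i=k$, we get
$$|\mathcal H\Psi|\le8\Big(k+\frac{2k\rho^2}\theta+\frac1\theta\sum_jg_j(1-\alpha_j)\Big).$$

Proposition 1(c) gives $x_j\le\sqrt{\lambda_j}+\rho$, so $g_j\le2\lambda_j$. The sequence $y_j-g_j=\min(y_j,2\rho^2)$ is nonincreasing, so $\sum_j\alpha_j(y_j-g_j)\le\sum_{j\le k}(y_j-g_j)$. With Eq. 15 this yields
$$\sum_jg_j(1-\alpha_j)\le\sum_{j>k}g_j+\sum_{j\le k}y_j-\sum_j\alpha_jy_j\le2T_k+\theta k\ell_0 .$$
We conclude that
$$|\mathcal H\Psi(Y,t)|\le\frac C\theta\big(T_k+km+k\|Y-U\|_2^2\big).\tag{18}$$
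By continuity, Eq. 18 holds for all $Y$ and all $0\le t\le1$.

*Step 4: interpolation.* Let $B_t$ be a matrix Brownian motion such that $B_1$ has the law of $V$. We have $\|\nabla\Psi\|_F\le2\sum_ix_i$, which grows at most linearly in $Y$. The stochastic integral in Itô's formula for $\Psi(X+B_t,1-t)$ therefore has mean zero, and
$$\mathbb E\Psi(X+V,0)-\Psi(X,1)=\int_0^1\mathbb E\,(\mathcal H\Psi)(X+B_t,1-t)\,dt .$$
By Fact 2, $\mathbb E\|B_t\|_2^2\le5m$. Equation 18 now gives Eq. 16. □

**Lemma 1** *For $t>0$ the roots $y_i(t)$ of $p(\cdot\,;U,tI)$ are distinct and positive, and $S(t)=\sum_{i\le k}y_i(t)$ satisfies Eq. 12.*

*Proof* Put $\nu=m-n+1$. For $\Sigma=I$, the coefficients in Eq. 6 satisfy $\gamma_{il}=(-1)^l\binom{n-i}l\gamma_{i0}$. Comparing coefficients gives
$$\partial_tp=-y\,\partial_y^2p-\nu\,\partial_yp .$$
Wherever the roots are distinct, implicit differentiation yields
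$$\dot y_i=\nu+\sum_{j\ne i}\frac{2y_i}{y_i-y_j}=m+\sum_{j\ne i}\frac{y_i+y_j}{y_i-y_j}.\tag{19}$$

The roots are positive for $t>0$, since their product is the expected determinant of an almost surely positive definite matrix. As $t\to\infty$, the polynomial $t^{-n}p(ty;U,tI)$ tends to the Laguerre polynomial, whose roots are simple. The discriminant of $p$ is therefore a nonzero polynomial in $t$, and it has finitely many zeros.

Suppose that $y_i(t_0)=\dots=y_j(t_0)$ is a maximal block of equal roots, with $i<j$ and $t_0>0$. By Eq. 19, $\dot y_i\to+\infty$ and $\dot y_j\to-\infty$ as $t\uparrow t_0$. Then $y_i-y_j$ is positive and increasing just before $t_0$, so it cannot vanish at $t_0$. Hence the roots are distinct for all $t>0$. Summing Eq. 19 over $i\le k$ gives the first part of Eq. 12.

In the variables $x_i=\sqrt{y_i}$, Eq. 19 reads $\dot x=\nabla\Phi(x)$, where
$$\Phi(x)=\frac\nu2\sum_i\log x_i+\frac12\sum_{i<j}\log(x_i^2-x_j^2).$$
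Thus $\ddot x=\frac12\nabla J$ with $J=\|\nabla\Phi\|_2^2$. Expanding the squares gives
$$J=\sum_i\Big(\frac\nu{2x_i}+\sum_{j\ne i}\frac{x_i}{y_i-y_j}\Big)^2=\sum_i\frac{\nu^2}{4y_i}+\sum_{i<j}\frac{y_i+y_j}{(y_i-y_j)^2}.$$
Here the terms linear in $\nu$ cancel by antisymmetry. The terms with three distinct indices cancel because the cyclic sum of $y_i/((y_i-y_j)(y_i-y_l))$ is zero.

It follows that $\sum_{i\le k}x_i\ddot x_i=\sum_{i\le k}y_i\,\partial J/\partial y_i$. A term of $J$ whose indices are all at most $k$ is positive and homogeneous of degree $-1$, so its contribution is negative. A term with $i\le k<j$ contributes
$$-\frac{y_i(y_i+3y_j)}{(y_i-y_j)^3}<0 .$$
The remaining terms contribute nothing. Hence $\sum_{i\le k}x_i\ddot x_i\le0$.

Finally, Proposition 1(c) gives $|\dot x_i|\le\sqrt{m/t}$. Therefore
$$\ddot S=2\sum_{i\le k}\big(\dot x_i^2+x_i\ddot x_i\big)\le\frac{2km}t .$$
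□
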